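# THE EXACT PRICE OF AN UNKNOWN HÖLDER CONSTANT IN UNIFORM DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density on $\mathbb R^d$ which, on a cube, is bounded away from zero and infinity and satisfies a Hölder condition of known order $\beta>0$ with unknown constant $L$. We determine all continuous functions $C(L)$ that a single estimator of $f$, or of a derivative, can achieve as the asymptotic constant of its maximal deviation. The answer is given by an extremal problem for entire functions. It follows that ignorance of $L$ never costs more than a factor $4$ in sample size. For estimating $f$ itself, this factor is approached as $\beta\to0$, and also as $d\to\infty$ with $\beta<1$ fixed. There is no loss if $\beta=1$, in any dimension, if $\beta\ge d/2$, or if $d/3\le\beta\le1$.

*AMS subject classifications.* Primary 62G07, 62C20; secondary 60F15.

*Key words and phrases.* Law of the logarithm, maximal deviation, exact constants, adaptation, optimal recovery, extremal function.

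**Introduction.** Let $\xi_1,\xi_2,\dots$ be independent observations with density $f$. For a kernel estimator $f_n$ on the line, Stute (1982) found the exact almost sure size of $\sup|f_n-\mathbb Ef_n|/\sqrt f$ and balanced it against the bias. The resulting window-width involves a supremum of $f''$, which he suggested estimating from the data. This raises the question of how much accuracy is lost, by the best possible method, when such a smoothness constant is unknown.

When the Hölder order $\beta$ and the constant $L$ are both known, the exact minimax constant for the maximal deviation is due to Korostelev (1993) and Donoho (1994) in Gaussian models, and to Korostelev and Nussbaum (1999) for densities. See also Bertin (2004) and Gaïffas (2007). For integrated squared error on Sobolev balls, Efromovich and Pinsker (1984) showed that the parameters need not be known.

For the maximal deviation, optimal rates can be reached without this knowledge (Giné and Nickl (2010), Lepski (2013), Maillard (2025)). Exact adaptive constants were studied by Lepski (1992), Tsybakov (1998) and Bertin (2005). These papers concern an unknown order of smoothness, where the competing classes have different rates. Classes which differ only in $L$ have the same rate, and $L$ cannot be estimated uniformly well.

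Theorem 1.1 solves the problem of unknown $L$ for every $\beta>0$, every dimension and every derivative of order less than $\beta$. The mechanism is as follows. The logarithm in Stute's law counts the windows. If there are $M$ of them, a local shape of $f$ which occurs in only $M^\theta$ windows meets at most $\sqrt\theta$ times the maximal noise. A shape which violates a proposed value of $L$ can go unnoticed only if it is rare. We find exactly how rare it must be, and show that this exponent determines the attainable constants.

Several ingredients have predecessors. For a simple null hypothesis the exponent is the detection boundary of Ingster (1997); see also Donoho and Jin (2004). Our null hypothesis is a whole Hölder ball. It is handled by a duality between priors and approximation, in the tradition of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Polyanskiy and Wu (2019). This leads to a weighted extremal function of the kind studied by Siciak (1981). The last step of the lower bound is the familiar threshold for exact variable selection (see Butucea et al. (2018)).

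Section 1 states the theorem, Sections 2 and 3 prove it, and Section 4 derives the explicit consequences.

## 1. Attainable constants.

Write $\beta=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. For $g\in C^k(\mathbb R^d)$ put
$$[g]=\sup_{x\ne y}\frac{|D^kg(x)-D^kg(y)|}{|x-y|^\alpha},\qquad H_L=\{g:[g]\le L\},$$
with any fixed norm on the array of $k$th derivatives. The norm and inner product of $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Fix a multi-index $\nu$ with $|\nu|\le k$, and put $Tg=D^\nu g(0)$ and $\gamma=(2|\nu|+d)/(2\beta+d)$. Let
$$A=\sup\{Tu:\|u\|\le1,\ [u]\le1\}$$
be the usual optimal recovery constant. By dilation,
$$\sup\{Tu:\|u\|\le\varepsilon,\ [u]\le L\}=A\varepsilon^{1-\gamma}L^\gamma. \tag{1.1}$$

Let $J$ be an open cube and $I\subset J$ a closed cube. Fix $0<m_0<m_1$ with $m_0|J|<1$. Let $\mathscr F(L)$ be the set of densities which on $J$ satisfy $m_0\le f\le m_1$ and the above Hölder condition with constant $L$. For an estimator $\hat f_n$ of $D^\nu f$, possibly randomized, put
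$$M=n^{d/(2\beta+d)},\qquad a_n(t)=\Big(\frac{2f(t)\ln M}{n}\Big)^{1/(2\beta+d)},\qquad \Delta_n=\sup_{t\in I}\frac{|\hat f_n(t)-D^\nu f(t)|}{a_n(t)^{\beta-|\nu|}}.$$
Call a function $C:(0,\infty)\to(0,\infty)$ *attainable* if one sequence of estimators satisfies
$$\sup_{f\in\mathscr F(L)}\mathbb P_f(\Delta_n>C(L)+\varepsilon)\to0\qquad\text{for all }L,\varepsilon>0. \tag{1.2}$$

A *test function* is an element of $C_c^\infty(\mathbb R^d)$. A *system* $P$ is a finite orthonormal family $e_1,\dots,e_l$ of test functions orthogonal to the polynomials of degree at most $k$. We write $Pg=(\langle e_i,g\rangle)_i\in\mathbb R^l$. For $s>0$, call an entire function $\Phi$ on $\mathbb C^l$ *admissible* for $(L,P,s)$ if
$$|\Phi|\le1\ \text{ on }PH_L,\qquad |\Phi(z)|\le\exp\{s(\tfrac12+\operatorname{dist}(z,PH_L)^2)\}\ \text{ on }\mathbb C^l. \tag{1.3}$$
Define
$$U_L(g)=\sup s^{-1}\ln|\Phi(Pg)|,\qquad \delta_L(g)=\inf_{g_0\in H_L}\|g-g_0\|,$$
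where the supremum is over all $P$, $s$ and admissible $\Phi$. Taking $\Phi=1$ shows that $U_L\ge0$. For $0\le\delta\le1$ let
$$W(\delta)=\min_{1\le q\le2}\{q^{-1}+(q-1)\delta^2\}=\begin{cases}\frac12+\delta^2,&\delta\le\frac12,\\ 2\delta-\delta^2,&\delta\ge\frac12.\end{cases}$$
If $\delta_L(g)\le1$, put
$$V_L(g)=\min\{U_L(g),W(\delta_L(g))\},\qquad \rho_L(g)=\sqrt{1-V_L(g)}.$$
Otherwise put $\rho_L(g)=-\infty$. The proofs will show that $M^{1-V_L(g)}$ is, on the logarithmic scale, the largest number of copies of $g$ that can be hidden in a density which appears to belong to $\mathscr F(L)$. Finally, for $L\le L'$ let
$$\Lambda(L,L')=\sup\{T(g'-g):\ g\in H_L,\ g'\in H_{L'},\ \|g'-g\|\le1+\rho_L(g')\}. \tag{1.4}$$

THEOREM 1.1. *Let $\beta>0$, $d\ge1$ and $|\nu|<\beta$. A continuous function $C$ is attainable if and only if*
$$C(L)+C(L')\ge\Lambda(L,L')\qquad\text{for all }0<L\le L'. \tag{1.5}$$
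*In that case the estimators can be chosen so that (1.2) holds with $\sup_{r\ge n}\Delta_r$ in place of $\Delta_n$. In particular, $\limsup\Delta_n\le C(L)$ almost surely for every $f\in\mathscr F(L)$.*

Since $\rho_L=1$ on $H_L$, we have $\Lambda(L,L)=2AL^\gamma$. So the diagonal of (1.5) is the classical minimax bound $C(L)\ge AL^\gamma$.

The quantities $Pg$, $\delta_L(g)$ and $\rho_L(g)$ do not change when a polynomial of degree at most $k$ is added to $g$. Let $\dot H_L$ be $H_L$ modulo these polynomials, represented by functions whose Taylor polynomial at $0$ vanishes. By Arzelà–Ascoli, $\dot H_L$ is a compact metrizable space under $C^k$ convergence on bounded sets. In particular $PH_L$ is compact, convex and symmetric.

LEMMA 1.2. (i) *We have $\delta_L(g)=\sup_P\operatorname{dist}(Pg,PH_L)$, and the infimum defining $\delta_L(g)$ is attained when finite.*

(ii) *The function $\rho_L$ is even, nondecreasing in $L$, and upper semicontinuous on each $\dot H_{L'}$. Also $\rho_L(\lambda g)\ge\rho_L(g)$ for $0<\lambda<1$.*

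PROOF. The supremum $c$ in (i) is at most $\delta_L(g)$. If $c<\infty$, the compact sets $\{g_0\in\dot H_L:|P(g-g_0)|\le c\}$ have the finite intersection property. Take $g_0$ in all of them. By the Riesz theorem there is $u$ with $\|u\|\le c$ and $P(g-g_0-u)=0$ for every $P$. Then $g-g_0-u$ is a polynomial of degree at most $k$, which can be absorbed in $g_0$. This proves (i).

Thus $\delta_L$ and $U_L$ are suprema of continuous functions, which gives semicontinuity. If $\Phi$ is admissible, so is $\Phi(\lambda\,\cdot)$ for $-1\le\lambda\le1$, and $\Phi$ remains admissible when $L$ decreases. The other assertions follow. □

LEMMA 1.3. *Let $\delta=\delta_L(g)\le1$. If $\delta\ge6^{-1/2}$, then $V_L(g)=W(\delta)$. In all cases,*
$$V_L(g)\ge\sqrt\delta\qquad\text{and}\qquad\rho_L(g)\le1-\delta. \tag{1.6}$$

PROOF. Assume $\delta>0$. For $\delta_0\in[6^{-1/2},\frac12]$ put $a=(1-2\delta_0^2)/\sqrt{\delta_0}$ and $b=3\delta_0-1/(2\delta_0)\ge0$. The convex function $\frac12+x^2-a\sqrt x-bx$ has a double zero at $\delta_0$, so it is nonnegative on $[0,\infty)$.

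Take $P$ with $Pg\notin PH_L$. Let $x_0$ be the point of $PH_L$ nearest to $Pg$, let $e$ be the unit vector along $Pg-x_0$, and put $\zeta=(z-x_0)\cdot e$. Then $\zeta\le0$ on $PH_L$. Both $\operatorname{Re}\zeta$ and $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ are at most $\operatorname{dist}(\zeta,(-\infty,0])\le\operatorname{dist}(z,PH_L)$. Hence
$$\Phi(z)=e^{sb\zeta}\cosh(sa\sqrt\zeta)$$
is admissible. Letting $s\to\infty$ and using Lemma 1.2(i), we obtain $U_L(g)\ge a\sqrt\delta+b\delta$.

Choose $\delta_0$ as close to $\delta$ as possible. For $6^{-1/2}\le\delta\le\frac12$ the bound equals $W(\delta)$. For $\delta\ge\frac12$ it is $\sqrt{\delta/2}+\delta/2\ge W(\delta)$, since the difference is convex and has a double zero at $\frac12$. For $\delta\le6^{-1/2}$ it is $\frac23 6^{1/4}\sqrt\delta>1.04\sqrt\delta$. In each range we get $V_L(g)\ge\max\{\sqrt\delta,2\delta-\delta^2\}$, which is (1.6). □

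## 2. Necessity.

We first localize the functions in (1.4) by a linear map which increases neither norm.

LEMMA 2.1. *Let $\|u\|<\infty$, $[u]<\infty$ and $\varepsilon>0$. There are a system $P$ and a linear map $\tilde S$ from $\mathbb R^l$ into the test functions of integral zero such that $S=\tilde SP$ satisfies*
$$\|\tilde Sx\|\le|x|,\qquad[Sg]\le[g]\ \text{ for all }g,\qquad|TSu-Tu|<\varepsilon.$$

PROOF. Let $0\le\chi\le1$ be a test function equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi_R=\chi(\cdot/R)$. Let $p_Rg$ be the projection of $g$ in $L^2(\chi_R\,dx)$ on the polynomials of degree at most $k$, and let $S_Rg=\chi_R(g-p_Rg)$.

The operator $S_R$ is a symmetric contraction of $L^2$. It annihilates these polynomials, and its range is orthogonal to them. For $[g]\le1$, scaling gives $[S_Rg]\le c$ and $|D^kS_Rg|\le cR^\alpha$. Moreover $TS_Ru\to Tu$ as $R\to\infty$.

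Put $R_j=4^jR$ and $\bar S=N^{-1}\sum_{j\le N}S_{R_j}$. For $[g]\le1$ and $|y|\le|x|$, consider the increment of $D^kS_{R_j}g$ between $x$ and $y$. It equals that of $D^kg$ if $R_j\ge|x|$, and it vanishes if $2R_j\le|y|$. If $|y|\ge|x|/2$, at most one index remains. Otherwise $|x|\le2|x-y|$, and the remaining indices contribute at most $2c\sum_{R_j<|x|}R_j^\alpha\le c'|x-y|^\alpha$. Hence $[\bar Sg]\le(1+O(1/N))[g]$.

Let $\omega$ be a smooth probability density supported near $0$. Let $(\lambda_i)$ be a finite smooth partition of unity on $\{|x|\le2R_N\}$, with $x_i$ in the support of $\lambda_i$. Put
$$Sg=\sum_i\langle g,\bar S\lambda_i\rangle\,\omega(\cdot-x_i).$$
This function has integral $\int\bar Sg=0$. The difference $Sg-\omega*\bar Sg$ is supported in a fixed ball. As the partition is refined, its $C^{k+1}$ norm is $o(1)\int|\bar Sg|\le o(1)\min(\|g\|,[g])$.

Now take $R$ and $N$ large, then $\omega$ concentrated, then the partition fine, and divide $S$ by a number slightly larger than $1$. Let $P$ be an orthonormal basis of the span of the $\bar S\lambda_i$, and put $\tilde Sx=S(\sum x_ie_i)$. □

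PROOF OF NECESSITY IN THEOREM 1.1. Suppose that $C$ is attainable and that some pair in (1.4) has $T(g'-g)>C(L)+C(L')$. Multiply both functions by a number slightly less than $1$. By Lemma 1.2 we may then assume that $\delta=\delta_L(g')<1$ and that, for some $\theta$,
$$0<\theta<1-V_L(g'),\qquad\|g'-g\|<1+\sqrt\theta.$$
Apply Lemma 2.1 to $u=g'-g$. The functions $w=Sg$ and $w'=Sg'$ can be made to satisfy
$$T(w'-w)>C(L)+C(L'),\qquad\|w'-w\|<1+\sqrt\theta. \tag{2.1}$$

Let $f_0$ be a density equal to a constant $c\in(m_0,m_1)$ on $J$, and let $h=(2c\ln M/n)^{1/(2\beta+d)}$. Place in $I$ disjoint cubes of side $Bh$, called cells, with centres $t_i$. Their number is $M'=M^{1-o(1)}\le M$. Consider
$$f=f_0+h^\beta\sum_iv_i((\cdot-t_i)/h).$$
If the constant $B$ is large, then for large $n$ we have $f\in\mathscr F(L)$ when all $v_i\in SH_L$, and $f\in\mathscr F(L')$ when all $v_i\in SH_{L'}$.

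We may give the statistician a Poisson sample of mean size $n'=n+n^{2/3}$, since it contains $n$ observations with probability tending to one. The cells are then independent. Let $f_v$ denote the density, and $Q_v$ the law of the observations, in a cell with shape $v$. The shapes have integral zero, so $dQ_v/dQ_{v_0}$ is the product of $f_v/f_{v_0}$ over the sample points. This product is defined for all complex $v=\tilde Sz$, and
$$\mathbb E_{v_0}|dQ_v/dQ_{v_0}|^2=\exp\Big\{n'\int|f_v-f_{v_0}|^2/f_{v_0}\Big\}=M^{(2+o(1))\|v-v_0\|^2}, \tag{2.2}$$
uniformly in $z\in\mathbb C^l$ and $v_0\in SH_{L'}$.

Put $\epsilon=M^{\theta-1}$. We claim that there are priors $\pi_0$ on $SH_L$ and $\pi_1$ on $SH_L\cup\{w'\}$ such that
$$\pi_1\{w'\}\ge\epsilon,\qquad\mathsf H^2(Q_{\pi_0},Q_{\pi_1})=o(1/M). \tag{2.3}$$
Here $Q_\pi$ is the mixture and $\mathsf H$ the Hellinger distance. There are two cases.

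*Case 1: $W(\delta)<1-\theta$.* Take $v_0\in SH_L$ with $\|w'-v_0\|\le\delta$. Let $\pi_0$ be concentrated at $v_0$, and obtain $\pi_1$ by moving mass $\epsilon$ to $w'$. Put $\ell=dQ_{w'}/dQ_{v_0}$. For $1\le q\le2$, the Poisson formula gives $\mathbb E_{v_0}\ell^q\le M^{q(q-1)\delta^2+o(1)}$. Since $(\sqrt{1+x}-1)^2\le|x|^q$,
$$\mathsf H^2\le\epsilon^q\,\mathbb E_{v_0}|\ell-1|^q\le M^{-q(1-\theta)+q(q-1)\delta^2+o(1)}.$$
The $q$ which defines $W(\delta)$ gives (2.3).

*Case 2: $U_L(g')<1-\theta$.* Fix $0<\eta<1$ with $(1+6\eta)U_L(g')<1-\theta$. Let $\pi$ be the image under $\tilde S$ of the uniform law on a finite $\eta$-net of $PH_L$. Put $\ell_v=dQ_v/dQ_\pi\in L^2(Q_\pi)$. We show that for large $n$
$$\epsilon\ell_{w'}=\int\ell_v\,\mu(dv)+r,\qquad\|r\|_{L^2(Q_\pi)}<M^{-(1+\eta)/2}, \tag{2.4}$$
where $\mu$ is a finitely supported signed measure on $SH_L$ of total variation at most $1/8$.

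The possible right-hand sides form an open, convex, symmetric set. If (2.4) fails, separation gives $\psi\in L^2(Q_\pi)$ with
$$|\mathbb E_v\psi|\le8\ \ (v\in SH_L),\qquad\|\psi\|_{L^2(Q_\pi)}\le M^{(1+\eta)/2},\qquad\mathbb E_{w'}\psi\ge M^{1-\theta}.$$
By (2.2), $\Phi(z)=\frac18\int\psi\,dQ_{\tilde Sz}$ is entire. Let $D=\operatorname{dist}(z,PH_L)$. Cauchy–Schwarz at the net point nearest to $z$ yields, for large $n$ and all $z$,
$$|\Phi(z)|\le O(1)\,M^{(1+\eta)/2+(1+o(1))(D+\eta)^2}\le M^{(1+6\eta)(1/2+D^2)}.$$
Thus $\Phi$ is admissible with $s=(1+6\eta)\ln M$, while $\Phi(Pg')\ge M^{1-\theta}/8$. For large $n$ this contradicts the choice of $\eta$, so (2.4) holds.

Obtain $\pi_0$ from $\mu_+$, and $\pi_1$ from $\mu_-$ plus mass $\epsilon$ at $w'$, by adding the multiples of $\pi$ that make the total masses $1$. The $Q_\pi$-densities of the two mixtures differ by $r-\int r\,dQ_\pi$, and that of $Q_{\pi_0}$ is at least $7/8$. This proves (2.3).

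Now define two experiments, $i=0,1$. Each cell is independently *marked* with probability $\frac12$, and then receives the shape $w$. Otherwise its shape is drawn from $\pi_i$. In experiment 1, call an unmarked cell with shape $w'$ *special*. By (2.3), the joint laws of the data and the marks in the two experiments have total variation distance $o(1)$.

Choose $\tau$ strictly between $Tw+C(L)$ and $Tw'-C(L')$. Call a cell with centre $t$ *high* if $\hat f_n(t)-D^\nu f_0(t)>\tau h^{\beta-|\nu|}$. By (1.2), with probability tending to one no marked cell is high in experiment 0. The same therefore holds in experiment 1. There, by (1.2) again, all special cells are high with probability tending to one.

Given the data, however, the labels of the cells are independent. Whatever is decided about a cell, the conditional probability of an error is at least the smaller of the posterior probabilities of "marked" and "special". So the probability of making no error is at most
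$$\Big(1-\tfrac12\int\min(dQ_w,\epsilon\,dQ_{w'})\Big)^{M'}. \tag{2.5}$$

By (2.1) there is $v$ on the segment $[w,w']$ with $\|v-w\|<1$ and $\|v-w'\|<\sqrt\theta$. Under $Q_v$, the variable $\ln(dQ_w/dQ_v)$ has mean $-(\|v-w\|^2+o(1))\ln M$ and variance $O(\ln M)$. The same holds with $w'$ in place of $w$. By Chebyshev's inequality, the integral in (2.5) is at least $M^{-1+c'}$ for some $c'>0$. Hence (2.5) tends to zero, a contradiction. □

## 3. Construction of the estimator.

The first lemma turns an entire function into a bounded statistic. Let $\mathsf E_x^s$ denote expectation under the normal law on $\mathbb R^l$ with mean $x$ and covariance $(2s)^{-1}\mathrm{Id}$.

LEMMA 3.1. *Let $\delta=\delta_L(g)\le1$ and $v<V_L(g)$. There are a system $P$, a number $s>0$ and a real, almost everywhere continuous function $\psi$ such that*
$$|\psi|\le e^s,\qquad|\mathsf E_x^s\psi|\le1\ \text{ and }\ \mathsf E_x^s\psi^2\le e^s\quad(x\in PH_L),\qquad\mathsf E^s_{Pg}\psi>e^{sv}. \tag{3.1}$$

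PROOF. If $v<0$, take $\psi=1$.

If $0\le v<2\delta-\delta^2$, choose $P$ with $\delta'=\operatorname{dist}(Pg,PH_L)$ close to $\delta$. With $x_0$ and $e$ as in Lemma 1.3, put $\psi(y)=e^s1\{(y-x_0)\cdot e>1\}$. The normal tail bound gives the first three conditions. The last holds for large $s$, since $\mathsf E^s_{Pg}\psi=\exp\{s(2\delta'-\delta'^2)+o(s)\}$.

In the remaining case $2\delta-\delta^2\le v<W(\delta)$, so $\delta<\frac12$. Choose $v'>v$ and $\Phi$ admissible for some $(L,P,s_0)$ with $|\Phi(Pg)|>e^{s_0v'}$. Powers of $\Phi$ are admissible for the corresponding multiples of $s_0$, so $s_0$ may be taken arbitrarily large with $P$ and $v'$ fixed. We may also assume $\Phi(Pg)>0$. Put $s=s_0+1$ and
$$\psi_0(y)=(s/\pi)^{l/2}\int_{\mathbb R^l}\Phi(y+iu)e^{-s|u|^2}du.$$
By the mean value property, $\mathsf E^s_x\psi_0=\Phi(x)$. The integrals converge absolutely because $s>s_0$.

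Let $r(y)=\operatorname{dist}(y,PH_L)$. Shift the contour from $y+i\mathbb R^l$ to $y'+i\mathbb R^l$, where $y'$ is midway between $y$ and its nearest point in $PH_L$. Then (1.3) gives
$$|\psi_0(y)|\le s^{l/2}\exp\{s(\tfrac12+r(y')^2+|y-y'|^2)\}=s^{l/2}\exp\{s(1+r(y)^2)/2\}.$$

Put $\psi_1=1\{r\le1\}\operatorname{Re}\psi_0$. Suppose $r(x)=\delta'\le\frac12$. Then $r(y)\le\delta'+|y-x|$, and the maximum of $(1+(\delta'+b)^2)/2-b^2$ over $b\ge1-\delta'$ is $2\delta'-\delta'^2$. Integration in polar coordinates about $x$ therefore gives
$$|\mathsf E_x^s\psi_1-\operatorname{Re}\Phi(x)|\le s^{O(1)}e^{s(2\delta'-\delta'^2)}.$$
For $x\in PH_L$ we also have
$$\mathsf E^s_x\psi_1^2\le s^l\,\mathsf E_x^s\exp\{s(1+\min(|y-x|^2,1))\}\le s^{O(1)}e^s.$$
Thus $\psi=s^{-c}\psi_1$ satisfies (3.1) for a suitable constant $c$ and large $s$. □

Now assume (1.5). Fix $\varepsilon>0$ and a finite set $\mathscr L$ of radii with largest element $L^*$. All estimates below are uniform in $f\in\mathscr F(L^*)$. "With high probability" means with probability $1-O(n^{-c})$ for some $c>0$.

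Use $\lfloor n/\ln n\rfloor$ observations to form a pilot histogram $\tilde f$ for which $\sup_I|\tilde f/f-1|\le1/\ln n$ with high probability. We condition on such a pilot. From the remaining observations take a Poisson number with mean $n-2n/\ln n$, which is possible with high probability. This mean is equivalent to $n$, so we denote it by $n$ again.

Take a grid of *sites* $t\in I$ with mesh $M^{-1/d}$. There are $O(M)$ sites. For a test function $e$ put
$$h_t=\Big(\frac{2\tilde f(t)\ln M}{n}\Big)^{1/(2\beta+d)},\qquad Y_t(e)=\frac1{nh_t^{d+\beta}}\sum_ie\Big(\frac{\xi_i-t}{h_t}\Big).$$

Let $L_f$ be the least element of $\mathscr L$ with $f\in\mathscr F(L_f)$. The function $h_t^{-\beta}f(t+h_t\,\cdot)$ has Hölder constant at most $L_f$ on a ball whose radius tends to infinity. By Arzelà–Ascoli, there is $g_t\in H_{L_f}$ with the same Taylor polynomial at $0$ which differs from it by $o(1)$ on bounded sets, uniformly in $t$ and $f$.

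Thus $Y_t(e)$ has mean $\langle e,g_t\rangle+o(1)$, variance $(1+o(1))\|e\|^2/(2\ln M)$, and summands of size $o(1/\ln M)$. For a finite-dimensional space $E$ of test functions and $r>0$, Bernstein's inequality and a finite net of the unit sphere give
$$\mathbb P\Big(\sup_{e\in E,\,\|e\|\le1}|Y_t(e)-\langle e,g_t\rangle|\ge r\Big)\le M^{-r^2+o(1)}. \tag{3.2}$$

Choose such spaces $E_1\subset E_2\subset\cdots$ whose union contains, for each integer $R$, a dense subset of $L^2(\{|x|\le R\})$. Let $E_1$ contain functions $K_a$, $|a|\le k$, dual to the monomials $x^a/a!$. Write $\|\cdot\|_j$ for the norm of a linear functional on $E_j$. Fix a metric on $\dot H_{L^*}$ and put
$$r_{L,j}(g)=j^{-1}+\sup\{\rho_L(\tilde g):\tilde g\in\dot H_{L^*}\text{ is within distance }j^{-1}\text{ of }g\}.$$

LEMMA 3.2. *For each $j$ and $L\in\mathscr L$ there is a test with the following properties.*

(a) *If $f\in\mathscr F(L)$, it accepts with high probability.*

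(b) *If $f\in\mathscr F(L^*)$, then with high probability either it rejects, or $\|Y_t-g_t\|_j<r_{L,j}(g_t)$ at every site.*

PROOF. For each $g\in\dot H_{L^*}$ we construct a neighbourhood $O$ of radius at most $1/j$ and a test satisfying (a), and satisfying (b) for the sites with $g_t\in O$. We then take a finite subcover and accept when all its tests accept.

Suppose $\delta_L(g)>1$. Choose $P$, $\eta>0$ and $O$ so that $\operatorname{dist}(P\tilde g,PH_L)>1+2\eta$ for $\tilde g\in O$. Reject if $(Y_t(e_i))_i$ is farther than $1+\eta$ from $PH_L$ at some site. Property (a) follows from (3.2). If some $g_t$ lies in $O$, then (3.2) at that single site shows that the test rejects with high probability.

Suppose $\delta_L(g)\le1$. Choose $v<V_L(g)$ and $\eta>0$ with $\sqrt{1-v+4\eta}<\rho_L(g)+1/j$. Take $P,s,\psi$ from Lemma 3.1, and choose $O$ so that $\inf_{\tilde g\in O}\mathsf E^s_{P\tilde g}\psi>e^{sv}$.

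Let $m=s^{-1}\ln M+O(1)$ be an *even* integer. Split the Poisson sample at random into $m$ independent parts of equal intensity. Let $Y_t^{(b)}$ be the vector $(Y_t(e_i))_i$ computed from part $b$ and multiplied by $m$. Its mean is $Pg_t+o(1)$, its covariance tends to $(2s)^{-1}\mathrm{Id}$, and its summands are $o(1)$. Since $Pg_t$ stays in a compact set, the central limit theorem gives, uniformly,
$$\mathbb E\psi(Y_t^{(b)})=\mathsf E^s_{Pg_t}\psi+o(1),$$
and likewise for $\psi^2$. Put
$$\Psi_t=\prod_{b=1}^m\psi(Y_t^{(b)}),\qquad Z_1=\sum_t\Psi_t,\qquad Z_2=\sum_t\Psi_t^2.$$
The product turns an error $o(1)$ in each factor into a harmless factor $M^{o(1)}$. Accept if $Z_1\le M^{1+\eta}$ and $Z_2\le M^{2+\eta}$.

We have $|\Psi_t|=O(M)$, and $\mathbb E\Psi_t\ge0$ because $m$ is even. Each $\Psi_t$ is independent of all but $O(\ln n)$ of the others. Hence
$$\operatorname{Var}Z_1\le M^{o(1)}\mathbb EZ_2,\qquad\operatorname{Var}Z_2\le M^{2+o(1)}\mathbb EZ_2. \tag{3.3}$$
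If $f\in\mathscr F(L)$, then (3.1) gives $\mathbb EZ_1\le M^{1+o(1)}$ and $\mathbb EZ_2\le M^{2+o(1)}$. The inequalities of Chebyshev and Markov prove (a).

For (b), count the sites with $g_t\in O$. If there are at most $M^{1-v+3\eta}$, then by (3.2) all of them satisfy $\|Y_t-g_t\|_j<\sqrt{1-v+4\eta}<r_{L,j}(g_t)$ with high probability.

If there are more, then $\mathbb EZ_1\ge M^{1+2\eta}$. When $\mathbb EZ_2\le M^{2+2\eta}$, the first bound in (3.3) shows that $Z_1>M^{1+\eta}$ with high probability. Otherwise the second bound shows that $Z_2>M^{2+\eta}$ with high probability. In both cases the test rejects. □

LEMMA 3.3. *The following holds for all large $j$. If $L_0\le L\le L'$ belong to $\mathscr L$, and $g\in H_L$, $g'\in H_{L'}$ satisfy $\|g'-g\|_j\le r_{L_0,j}(g)+r_{L_0,j}(g')$, then*
$$|T(g'-g)|\le C(L)+C(L')+\varepsilon.$$

PROOF. Otherwise there are counterexamples $g_j,g_j'$ for infinitely many $j$, with the same three radii. Subtract the Taylor polynomial of $g_j$ from both functions. Since $\|g'_j-g_j\|_1\le4$ and $E_1$ contains the $K_a$, the Taylor polynomial of $g_j'$ then has bounded coefficients.

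Along a subsequence, the pairs converge in $C^k$ on bounded sets to some $g\in H_L$, $g'\in H_{L'}$. Lemma 1.2(ii) gives
$$\|g'-g\|\le\rho_{L_0}(g)+\rho_{L_0}(g')\le1+\rho_L(g').$$
Hence $|T(g'-g)|\le\Lambda(L,L')\le C(L)+C(L')$, a contradiction. □

PROOF OF SUFFICIENCY IN THEOREM 1.1. Fix $j$ as in Lemma 3.3. Let $\hat L$ be the least radius in $\mathscr L$ whose test accepts. Call a pair $(g,L)$ *feasible* at $t$ if
$$L\in\mathscr L,\qquad L\ge\hat L,\qquad g\in H_L,\qquad\|Y_t-g\|_j<r_{\hat L,j}(g).$$
Let $b_t$ be the supremum of $Tg-C(L)$ over the feasible pairs, or $0$ if there are none.

Suppose $f\in\mathscr F(L)$ with $L\in\mathscr L$. By Lemma 3.2, with high probability $(g_t,L)$ is feasible at every site. Then $b_t\ge Tg_t-C(L)$. Comparing $(g_t,L)$ with any other feasible pair by Lemma 3.3 gives $b_t\le Tg_t+C(L)+\varepsilon$.

For $x\in I$, let $t$ be the nearest site and $u=(x-t)/h_t$, so that $u=o(1)$. Define
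$$\hat f_n(x)=h_t^{\beta-|\nu|}\Big(b_t+\sum_{a\ne0,\ |\nu+a|\le k}Y_t(K_{\nu+a})\,u^a/a!\Big).$$
On the same event $Y_t(K_a)=D^ag_t(0)+O(1)$. Taylor's formula now shows that $\Delta_n\le C(L)+2\varepsilon$ with high probability.

Finally, let $\mathscr L$ increase to the positive rationals and $\varepsilon$ decrease to $0$. Do this so slowly with $n$ that the failure probabilities are at most $(\ln n)^{-4}$. Recompute the estimator only at the times $n_i=\lfloor e^{\sqrt i}\rfloor$. Since $n_{i+1}/n_i\to1$ and $\sum(\ln n_i)^{-4}<\infty$, we obtain (1.2) with $\sup_{r\ge n}\Delta_r$ for rational $L$. The classes are nested and $C$ is continuous, so it holds for every $L$. □

## 4. Optimal efficiency.

By Theorem 1.1, the least $\kappa$ for which $\kappa AL^\gamma$ is attainable is
$$\kappa=\sup_{L\le L'}\frac{\Lambda(L,L')}{AL^\gamma+AL'^\gamma}.$$
The error is proportional to $(\ln n/n)^{(1-\gamma)/2}$. Hence the best procedure ignorant of $L$ achieves with $n$ observations what knowledge of $L$ achieves with about $\mathrm{eff}\cdot n$ observations, where $\mathrm{eff}=\kappa^{-2/(1-\gamma)}$.

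THEOREM 4.1. (a) *Always $\frac14\le\mathrm{eff}\le1$, and $\mathrm{eff}=1$ if $\beta\ge2|\nu|+d/2$.*

(b) *Let $\nu=0$. Then $\mathrm{eff}=1$ if $\beta=1$, in every dimension, and also if $d/3\le\beta\le1$.*

(c) *Let $\nu=0$ and fix $\beta_0<1$. Then $\mathrm{eff}\to\frac14$ as $d/\beta\to\infty$ with $\beta\le\beta_0$.*

PROOF. Put $p=1/\gamma$, $q=1/(1-\gamma)$, $R=AL^\gamma$ and $R'=AL'^\gamma$. For a pair in (1.4), write $G=T(g'-g)$, $\delta=\delta_L(g')$ and $\rho=\rho_L(g')$. Choose $g_0\in H_L$ with $\|g'-g_0\|=\delta$. We shall use the monotonicity of power means in the following form: for a probability vector $(w_i)$,
$$\Big(\sum w_i^r\Big)^{1/(1-r)}\ \text{ is nonincreasing in }r. \tag{4.1}$$

(a) By (1.1),
$$G\le(1+\rho)^{1/q}(R^p+R'^p)^{1/p}. \tag{4.2}$$
Thus $1\le\kappa\le2^{1/q}$, which is the first assertion.

By (1.6), $\|g_0-g\|\le2$, so also $G\le\delta^{1/q}(R^p+R'^p)^{1/p}+2R$. If $G>R+R'$, these two bounds and $\rho+\delta\le1$ imply
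$$(R'+R)^q+(R'-R)^q<2(R^p+R'^p)^{q/p}.$$
For $p\ge2$, that is, for $\beta\ge2|\nu|+d/2$, the inequality of Clarkson (1936) states the opposite.

(b) Let $\beta\le1$. Every $u\in H_L$ satisfies $|u(x)|\ge(u(0)-L|x|^\beta)_+$. So $\varphi=(R-L|x|^\beta)_+$ is extremal in (1.1), and $\|\varphi\|=1$. Put $K=\varphi/\int\varphi$, $\sigma=\|K\|$ and $b=\int K|x|^\beta$. Direct integration gives
$$Lb=\gamma R,\qquad\sigma=\langle K,\varphi\rangle=R-Lb=(1-\gamma)R.$$

Define $K',\sigma',b'$ in the same way from $L'$. If $X$ has density $K$, then $K'$ is the density of $\lambda X$ for some $\lambda\le1$. Hence $b'=\lambda^\beta b$ and
$$\langle K,K'\rangle=\sigma(R-Lb')\ge\sigma^2,\qquad|\langle K'-K,g_0\rangle|\le L(1-\lambda)^\beta b. \tag{4.3}$$
For $0\le w\le1$ and $K_w=(1-w)K'+wK$ we have the identity
$$G=\{g'(0)-\langle K',g'\rangle\}+w\langle K'-K,g'\rangle+\langle K_w,g'-g\rangle+\{\langle K_w,g\rangle-g(0)\}. \tag{4.4}$$
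Take $w=\frac12$. Using (4.3), $\delta\le1-\rho$, $R=\sigma+Lb$ and $R'=\sigma'+L'b'$, we obtain
$$2(G-R-R')\le L\{(1-\lambda)^\beta b+b'-b\}-\Gamma, \tag{4.5}$$
where
$$\Gamma=2(\sigma+\sigma'-\|K+K'\|)+(1-\rho)(\|K+K'\|-\|K'-K\|)\ge0.$$
For $\beta=1$ the expression in braces in (4.5) vanishes. Thus $\kappa=1$ in every dimension.

By (a), it remains to treat $d/3\le\beta\le\min(1,d/2)$, where $2\le q\le\frac52$. Suppose $G>R+R'$, which forces $\delta>0$, and put $y=R/R'$.

Apply (4.4) with $w=1$ and with $K'$ replaced by the kernel $K''$ belonging to the radius $L'/\delta$. By (4.3), $\|K''-K\|\le\|K''\|$, and we get $G\le\delta^{1/q}R'+2R$. Hence $\delta>(1-y)^q$, and (1.6) gives
$$1-\rho^2>(1-y)^{5/4}. \tag{4.6}$$

On the other hand, (4.2) and (4.1) with $p\le2$ give $1+\rho>(1+y)^2/(1+y^2)$. Together with (4.6), this yields
$$(1+y^2)^2<(1-y)^{3/4}(1+y)^2<1.343,$$
the middle expression being largest at $y=5/11$. Therefore $y<0.4$, and then (4.6) shows that $1-\rho>0.31$.

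Put $c=\langle K,K'\rangle/(\sigma\sigma')$. The two expressions below increase with $q$ and with $y$, so
$$Lb'/\sigma=(q-1)y^{1/(q-1)}<0.82,\qquad c=y\{q-(q-1)y^{1/(q-1)}\}<0.675.$$
Write each difference of norms in $\Gamma$ as a difference of squares divided by a sum. This gives
$$\frac\Gamma\sigma\ge\frac{2(1-c)}{1+y}+\frac{2(1-\rho)c}{\sqrt{1+y^2}}\ge\frac{2(1-c)}{1.4}+\frac{0.62\,c}{1.08}>0.85.$$
The right-hand side of (4.5) is at most $Lb'-\Gamma<0$, a contradiction.

(c) Fix $t>1$ and $0<D<2$, and take $L=1$, $L'=t$. Let $\varphi=(a^\beta-|x|^\beta)_+$, with $a$ chosen so that $(1+t)\|\varphi\|=D$. Put $g=-\varphi$ and $g'=t\varphi$. Then $\|g'-g\|=D$ and $G=AD^{1/q}(1+t)^\gamma$. We show that $\rho_1(g')\to1$.

Put $c=(2t)^{-1/(1-\beta_0)}$, define $x_0$ by $x_0^\beta=1-c$, and let
$$e=t\,((x_0a)^\beta-|x|^\beta)_+,\qquad g_1=g'-e.$$
The ratio $(1-x^\beta)/(1-x)^\beta$ decreases on $(0,1)$, and $1-x_0\ge c$. Therefore
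$$[g_1]\le\frac{t(1-x_0^\beta)}{(1-x_0)^\beta}\le tc^{1-\beta_0}=\tfrac12,\qquad[e]\le t,\qquad\|e\|\le\epsilon:=2(1-c)^{1+d/(2\beta)}\to0.$$
In particular $\delta_1(g')\le\epsilon$.

For any admissible $\Phi$, the function $u(\zeta)=s^{-1}\ln|\Phi(Pg_1+\zeta Pe)|$ is subharmonic on $\mathbb C$. It is at most $0$ on $[-1/(2t),1/(2t)]$, and at most $\frac12+\epsilon^2|\zeta|^2$ everywhere. Compare it with the Green function $\ln|2t\zeta+\sqrt{4t^2\zeta^2-1}|$ of the complement of that segment. On the ellipse where the Green function equals $\ln(2t/\epsilon)$, we have $|\zeta|\le1/\epsilon$ and so $u\le\frac32$. The maximum principle at $\zeta=1$ gives
$$U_1(g')\le\frac{3\ln(4t)}{2\ln(2t/\epsilon)}\to0.$$

Thus $(g,g')$ eventually satisfies the constraint in (1.4). Using (4.1) with $\gamma\ge\frac12$, we find
$$\mathrm{eff}^{-1/2}=\kappa^q\ge D\Big(\frac{(1+t)^\gamma}{1+t^\gamma}\Big)^q\ge\frac{D(1+t)}{(1+\sqrt t)^2}.$$
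Now let $D\uparrow2$ and $t\to\infty$, and use (a). □

On the real line, then, the density can be estimated with the minimax constant without knowledge of $L$ whenever $\beta\ge\frac13$. This includes the twice differentiable case behind Stute's window-width. For all sufficiently small $\beta$ it is impossible. Theorem 1.1 determines the efficiency at the intermediate orders as well, but we have not evaluated (1.4) there, and we do not know the numerical value of the order at which the loss begins.

## REFERENCES

[1] BERTIN, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10** 873–888.

[2] BERTIN, K. (2005). Sharp adaptive estimation in sup-norm for $d$-dimensional Hölder classes. *Math. Methods Statist.* **14** 267–298.

[3] BUTUCEA, C., NDAOUD, M., STEPANOVA, N. A. and TSYBAKOV, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46** 1837–1875.

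[4] CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[5] CLARKSON, J. A. (1936). Uniformly convex spaces. *Trans. Amer. Math. Soc.* **40** 396–414.

[6] DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

[7] DONOHO, D. L. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

[8] EFROMOVICH, S. YU. and PINSKER, M. S. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

[9] GAÏFFAS, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77** 782–794.

[10] GINÉ, E. and NICKL, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* **16** 1137–1163.

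[11] INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

[12] KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.* **38** 737–743.

[13] KOROSTELEV, A. and NUSSBAUM, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[14] LEPSKI, O. V. (1992). On problems of adaptive estimation in white Gaussian noise. *Adv. Soviet Math.* **12** 87–106.

[15] LEPSKI, O. (2013). Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Ann. Statist.* **41** 1005–1034.

[16] LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

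[17] MAILLARD, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.

[18] POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[19] SICIAK, J. (1981). Extremal plurisubharmonic functions in $\mathbb C^n$. *Ann. Polon. Math.* **39** 175–211.

[20] STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probability* **10** 414–422.

[21] TSYBAKOV, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.
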